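# Lower Bounds for ε-Duality in Convex Semidefinite Optimization Problems with Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-strong duality theorem of Lee and Lee, for a convex problem with a linear matrix inequality and a conic constraint $x\in C$, assumes that a certain cone is closed. We ask whether this assumption can be secured by keeping $C$ and the feasible set and replacing the matrix inequality, independently of the objective.

For the cone of $d\times d$ completely positive matrices with $d\ge7$, it cannot. We give one linear inequality such that every replacement, of any order and with any number of auxiliary variables, leaves a solvable linear objective whose Wolfe-type dual is infeasible for every ε. For $d\le5$ a suitable replacement with auxiliary variables always exists, and $d=6$ is left open.

For the copositive cone a suitable replacement always exists, but it may need order $2^{\Omega(d)}$ without auxiliary variables and $2^{\Omega(d^{1/13})}$ with them. Over all polyhedral cones and all inequalities of order $n\ge2$, the worst-case order is exactly $\lceil\sqrt{2n(n+1)}\rceil-1$.

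## 1. Introduction

In a convex semidefinite optimization problem with a conic constraint, a convex function is minimized over those points of a closed convex cone $C$ which satisfy a linear matrix inequality (LMI). The Wolfe-type dual attaches a multiplier to the LMI and treats $C$ exactly.

Lee and Lee [1], extending work of Kim and Lee [2], proved ε-strong duality for this problem when a cone built from the LMI and $C$ is closed. Weaker conditions which exclude duality gaps appear in [3]. For $C=\mathbb R^m$, Pataki [4] characterized the LMIs for which the cone is closed.

Closedness depends on how the feasible set is written. For instance, [1, Example 3.6] writes an equation as a $2\times2$ LMI for which closedness holds although Slater's condition fails. For polyhedral and semidefinite cones, facial reduction always gives such a rewriting [5–7]. Kostyukova and Tchemisova [8, 9] regularized copositive problems by adding finitely many linear constraints. For arbitrary cones, Liu and Pataki [10] gave exact duals, which use auxiliary cones that need not be closed.

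The completely positive cone is known not to be facially exposed in general [11], and strong duality can fail for Burer's completely positive reformulation [12, 13]. These results do not exclude a repair by further semidefinite constraints. Recently, Bodirsky, Kummer and Thom [14] proved that the copositive cone of order five is not a spectrahedral shadow. This alone does not exclude a repair either, because $C$ is kept as a constraint and need not be represented.

Our aim is to determine how far the theorem of [1] can be extended by rewriting the LMI. The main result, Theorem 3.2, shows that for a completely positive cone of order at least seven there is a linear inequality which no rewriting repairs. We then find the exact worst-case cost of a repair for polyhedral cones, and prove exponential and superpolynomial lower bounds for the copositive cone. We know of no earlier lower bounds on the order of such a rewriting.

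These lower bounds assume only that the dual problem is feasible. They therefore persist if closedness is replaced by any weaker condition that gives ε-strong duality for all linear objectives, with any constant. An example with a compact feasible set concludes the paper.

## 2. Preliminaries

Let $S_n$ be the space of real symmetric $n\times n$ matrices, with the inner product $\operatorname{Tr}[XY]$, and let $S_n^+$ be its positive semidefinite cone. Put $T(n)=n(n+1)/2$. We study the problem

$$\text{(SDP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad F(x)=F_0+\hat F(x)\succeq0,\quad x\in C. \tag{2.1}$$

Here $f:\mathbb R^m\to\mathbb R$ is convex, $\hat F:\mathbb R^m\to S_n$ is linear, and $C$ is a closed convex cone. The feasible set $A$ is always assumed nonempty. For a cone $B$ we write $B^+=\{u:\langle u,x\rangle\ge0\text{ for all }x\in B\}$.

For $\varepsilon\ge0$, the dual problem of [1] is

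$$\begin{aligned}\text{(SDD)}\qquad&\text{maximize } f(x)-\operatorname{Tr}[ZF(x)]\\&\text{subject to } 0\in\partial_{\varepsilon_0}f(x)-\hat F^*(Z)+N_C^{\varepsilon_1}(x),\\&\qquad x\in C,\quad Z\succeq0,\quad \varepsilon_0,\varepsilon_1\ge0,\quad\varepsilon_0+\varepsilon_1\le\varepsilon,\end{aligned}\tag{2.2}$$

where $\partial_\varepsilon$ is the ε-subdifferential and $N_C^\varepsilon(x)=\{v:\langle v,y-x\rangle\le\varepsilon\text{ for all }y\in C\}$. The constraint qualification of [1] is the closedness of

$$\mathcal K(F,C)=\{(\hat F^*(Z)+c,\,-\operatorname{Tr}[ZF_0]-\delta): Z\succeq0,\ c\in C^+,\ \delta\ge0\}.\tag{2.3}$$

Call $Z\succeq0$ a *multiplier* for an affine function $g$ if $g(x)\ge\operatorname{Tr}[ZF(x)]$ on $C$. Then $(u,\alpha)\in\mathcal K(F,C)$ exactly when $\langle u,\cdot\rangle-\alpha$ has a multiplier.

**Proposition 2.1** (see [1, Lemma 2.8 and Theorem 3.3]).

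(i) *The closure of $\mathcal K(F,C)$ consists of the pairs $(u,\alpha)$ with $\langle u,x\rangle\ge\alpha$ on $A$. Hence $\mathcal K(F,C)$ is closed if and only if every affine function nonnegative on $A$ has a multiplier.*

(ii) *If $\mathcal K(F,C)$ is closed, every ε-approximate solution $\bar x$ of (SDP) extends to a $2\varepsilon$-approximate solution $(\bar x,\bar Z)$ of (SDD).*

**Definition 2.2.** A *description* of $A$, of order $N$ and with $p\ge0$ auxiliary variables, is an affine map $G:\mathbb R^m\times\mathbb R^p\to S_N$ such that

$$A=\{x\in C: G(x,w)\succeq0\text{ for some }w\}.\tag{2.4}$$

It defines a problem of the form (SDP), with objective $f(x)$ and cone $C\times\mathbb R^p$, and hence a dual problem (SDD).

1. $G$ is *regular* if $\mathcal K(G,C\times\mathbb R^p)$ is closed.
2. $G$ is *weakly regular* if, for every linear $f$ attaining its minimum on $A$, the dual problem is feasible for some $\varepsilon\ge0$.

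Regular descriptions are weakly regular by Proposition 2.1(ii).

We construct regular descriptions by facial reduction [5]. Fix $x_0$ in the relative interior of $A$, and let $r=\operatorname{rank}F(x_0)$. An affine function which is nonnegative on $A$ and zero at $x_0$ vanishes on $A$. Apply this to $y^TF(\cdot)y$ for $y\in\ker F(x_0)$. After an orthogonal change of basis we obtain

$$F=\begin{pmatrix}F_{11}&F_{12}\\F_{12}^T&F_{22}\end{pmatrix},\qquad F_{11}(x_0)\succ0,\qquad F_{12}=0\text{ and }F_{22}=0\text{ on }\operatorname{aff}A,\tag{2.5}$$

where $F_{11}$ has order $r$ and is absent if $r=0$.

**Lemma 2.3.** *Let $\Pi=\{x:p_1(x)\ge0,\dots,p_l(x)\ge0\}$, with each $p_j$ affine, be a polyhedron containing $A$ on which $F_{12}$ and $F_{22}$ vanish. Let $C'\supseteq C$ be convex, with $x_0\in\operatorname{int}C'$ and $C'\cap\Pi\subseteq C$. Then $F_{11}\oplus\operatorname{diag}(p_1,\dots,p_l)$ is a regular description of $A$.*

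*Proof.* We have $C'\cap\Pi=C\cap\Pi$, and $A$ is the part of this set where $F_{11}\succeq0$. Let $g$ be affine and nonnegative on $A$. Slater's condition at $x_0$ gives $Z\succeq0$ with $g\ge\operatorname{Tr}[ZF_{11}]$ on $C'\cap\Pi$. Since $x_0\in\Pi\cap\operatorname{int}C'$, the multiplier theorem for affine constraints [15, Theorem 28.2] gives $\mu_j\ge0$ with $g\ge\operatorname{Tr}[ZF_{11}]+\sum_j\mu_jp_j$ on $C'$, and hence on $C$. Now apply Proposition 2.1(i). □

For a description $G(x,w)=G_0+\hat G(x)+\tilde G(w)$, with $\hat G$ and $\tilde G$ linear, put

$$\mathcal Z_G=\{Z\succeq0:\tilde G^*(Z)=0\},\qquad K_G=\hat G^*(\mathcal Z_G).\tag{2.6}$$

**Lemma 2.4.** *Suppose that $A$ is a cone. Then $K_G\subseteq A^+$. If the dual problem for $f=\langle u,\cdot\rangle$ is feasible for some ε, then $u\in C^++K_G$. In particular, $A^+=C^++K_G$ when $G$ is weakly regular.*

*Proof.* For $Z\in\mathcal Z_G$, the linear function $\langle\hat G^*(Z),\cdot\rangle$ is at least $-\operatorname{Tr}[ZG_0]$ on the cone $A$, so it is nonnegative there.

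Every ε-subdifferential of the objective is $\{(u,0)\}$, and every ε-normal set to $C\times\mathbb R^p$ lies in $(-C^+)\times\{0\}$. Thus (2.2) gives $\tilde G^*(Z)=0$ and $u-\hat G^*(Z)\in C^+$. Finally, each $u\in A^+$ attains its minimum on $A$ at the origin. □

**Definition 2.5.** A matrix $Q\in S_d$ is *copositive* if $z^TQz\ge0$ for all $z\ge0$. These matrices form the cone $\mathrm{COP}_d$. Its dual is the *completely positive* cone $\mathrm{CP}_d$, generated by the matrices $zz^T$ with $z\ge0$. A *zero* of $Q\in\mathrm{COP}_d$ is a vector $z\ge0$ with $z^TQz=0$.

A zero minimizes the quadratic form on the orthant, so it satisfies

$$Qz\ge0,\qquad (Qz)_i=0\ \text{ whenever }z_i>0.\tag{2.7}$$

The *Horn matrix* $H\in\mathrm{COP}_5$ is given, with indices modulo five, by

$$z^THz=(z_1+\dots+z_5)^2-4\sum_{i=1}^5z_iz_{i+1}.\tag{2.8}$$

A *spectrahedral shadow* is a linear image of the solution set of an LMI. This class contains all polyhedra and all the cones $K_G$. It is closed under linear images, finite intersections and finite sums.

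**Proposition 2.6** (see [14, Example 3.4, Theorems 2.13 and 3.7, and the proof of Proposition 3.11]). *There are a real closed field $\mathbf R\supseteq\mathbb R$, positive elements $\eta_1,\dots,\eta_5\in\mathbf R$, and an $\mathbb R$-linear map $L:\mathbf R\to\mathbf R$ with $L(1)=1$, such that applying $L$ entrywise preserves positive semidefiniteness in every order, and*

$$\sum_{i,j}H_{ij}\frac{L(\eta_i\eta_j)}{\eta_i\eta_j}<0.\tag{2.9}$$

The next lemma is the argument of [14], stated in the form that we need.

**Lemma 2.7.** *No spectrahedral shadow contained in $\mathrm{COP}_5$ contains $DHD$ for every positive diagonal matrix $D$.*

*Proof.* Suppose that $\{R:M(R,w)\succeq0\text{ for some }w\}$ is such a set, with $M$ affine. Both inclusions are first-order statements, so they hold over $\mathbf R$ by Tarski's transfer principle. Hence $M(R,w)\succeq0$ for $R=(H_{ij}\eta_i\eta_j)$ and some $w$ over $\mathbf R$. Applying $L$ gives $M(L(R),L(w))\succeq0$. Therefore $z^TL(R)z\ge0$ for $z=(1/\eta_1,\dots,1/\eta_5)$, contrary to (2.9). □

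**Proposition 2.8** (see [16]). *There is $c_0>0$ such that, for all large $k$, if $\operatorname{conv}\{\xi\xi^T:\xi\in\{0,1\}^k\}$ is a linear image of an affine section of $S_N^+$, then $N\ge2^{c_0k^{2/13}}$.*

## 3. Lower Bounds for ε-Duality

We begin with the completely positive cone. Let $d\ge7$, and consider

$$a=(1,1,-1,-1,-1,-1,-1,0,\dots,0)^T,\qquad A=\{X\in\mathrm{CP}_d:a^TXa\le0\}.\tag{3.1}$$

Write the first seven coordinates of $\zeta\in\mathbb R^d$ as $(s,t,z)$ with $z\in\mathbb R^5$. The remaining coordinates are zero in every vector displayed below. Let $e$ be the all-ones vector and $e_i$ the unit vectors.

The cone $A$ is generated by the matrices $\zeta\zeta^T$ with $\zeta$ in

$$P=\{\zeta\ge0:s+t=e^Tz\}.$$

Thus $A^+$ consists of the quadratic forms which are nonnegative on $P$. Define a linear map $\pi:S_d\to S_5$ by

$$z^T\pi(Q)z=\zeta^TQ\zeta,\qquad\zeta=(e^Tz,0,z).\tag{3.2}$$

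Then $\pi(A^+)\subseteq\mathrm{COP}_5$.

**Lemma 3.1.** *For every positive diagonal matrix $D$ there is $Q_D\in A^+$, with $\pi(Q_D)=DHD$, which has the following property. If $Q'\in\mathrm{COP}_d$ and $Q_D-Q'\in A^+$, then $\pi(Q')$ has zero diagonal.*

*Proof.* Let $D=\operatorname{diag}(\delta_1,\dots,\delta_5)$ and $R=DHD$. Cyclic shifts of $z$ preserve $H$ and $P$, so we may assume that $\delta_4=\min_i\delta_i$. Put

$$\ell(z)=\delta_4^2z_4-\kappa(z_3+z_5),\qquad g(z)=z^TRz-(e^Tz)\ell(z).\tag{3.3}$$

Choose $\kappa$ so large that every monomial of $g$ involving $z_3$ or $z_5$ has a nonnegative coefficient. The remaining part of $g$ is

$$(\delta_1z_1-\delta_2z_2)^2+\delta_4(2\delta_1-\delta_4)z_1z_4+\delta_4(2\delta_2-\delta_4)z_2z_4.\tag{3.4}$$

Hence $g\ge0$ on $\mathbb R^5_+$. Let $Q_D$ be the matrix of the form

$$q(\zeta)=z^TRz-t\,\ell(z).\tag{3.5}$$

Clearly $\pi(Q_D)=R$. On $P$ we have $(e^Tz)\,q(\zeta)=s\,z^TRz+t\,g(z)\ge0$, and $q=0$ when $z=0$. Thus $Q_D\in A^+$.

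Let $u_i$ be the multiple of $D^{-1}(e_i+e_{i+1})$ with $e^Tu_i=1$. The vectors $u_1,\dots,u_5$ are zeros of $R$, and they form a basis of $\mathbb R^5$ because five is odd. The form $q$ vanishes at the seven points

$$(1,0,u_i)\quad(i=1,\dots,5),\qquad(0,1,u_1),\qquad(0,1,e_4)\tag{3.6}$$

of $P$. Since $Q'$ and $Q_D-Q'$ are both nonnegative on $P$, these points are zeros of $Q'$.

On the first seven coordinates, write the form of $Q'$ as

$$\alpha s^2+\beta t^2+2\gamma st+2s\,b^Tz+2t\,c^Tz+z^TBz.$$

At a zero $(1,0,u)$, condition (2.7) gives $\alpha+b^Tu=0$, and the vanishing of the form then gives $u^TBu=\alpha$. In the same way, a zero $(0,1,u)$ gives $u^TBu=\beta$. The points (3.6) therefore yield

$$b=-\alpha e,\qquad B_{44}=\beta=u_1^TBu_1=\alpha.\tag{3.7}$$

It follows that $R':=\pi(Q')=B-\alpha ee^T$ and $R'_{44}=0$.

Each $u_i$ is a zero of the copositive matrix $R'$. By (2.7),

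$$\frac{R'_{ii}}{\delta_i^2}=-\frac{R'_{i,i+1}}{\delta_i\delta_{i+1}}=\frac{R'_{i+1,i+1}}{\delta_{i+1}^2}.\tag{3.8}$$

Hence the whole diagonal of $R'$ is zero. □

**Theorem 3.2** (completely positive constraint). *Let $d\ge7$, let $C=\mathrm{CP}_d$, and let $A$ be given by (3.1).*

(i) *For every spectrahedral shadow $K\subseteq A^+$ there is a positive diagonal $D$ with $Q_D\notin\mathrm{COP}_d+K$.*

(ii) *$A$ has no weakly regular description. More precisely, for every description there is $D$ such that $f(X)=\operatorname{Tr}[Q_DX]$ attains its minimum on $A$ at $X=0$, while (SDD) is infeasible for every $\varepsilon\ge0$.*

*Proof.* (i) Suppose that every $Q_D$ has a decomposition $Q'+Q''$ with $Q'\in\mathrm{COP}_d$ and $Q''\in K$. By Lemma 3.1, $\pi(Q')$ is copositive with zero diagonal. It therefore belongs to the polyhedral cone $\mathcal N\subset S_5$ of entrywise nonnegative matrices. Hence

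$$DHD\in\mathcal N+\pi(K)\subseteq\mathrm{COP}_5\tag{3.9}$$

for every $D$. The middle set is a spectrahedral shadow, which contradicts Lemma 2.7.

(ii) Apply (i) to $K_G$ and use Lemma 2.4. □

Next we consider polyhedral cones. Put

$$\varphi(n)=\bigl\lceil\sqrt{2n(n+1)}\bigr\rceil-1=\sqrt2\,n+O(1).\tag{3.10}$$

The upper bound below extends the traceless block used in [1, Example 3.6]. The lower bound combines a dimension count with the standard argument by chains of faces (see [17]).

**Theorem 3.3** (polyhedral constraint). *Let $n\ge2$.*

(i) *If $C$ is polyhedral and $F$ has order $n$, then $A$ has a regular description of order at most $\varphi(n)$ without auxiliary variables.*

(ii) *There is an LMI of order $n$, with $C=\mathbb R^m$, for which every weakly regular description has order at least $\varphi(n)$, even with auxiliary variables.*

*Proof.* For $0\le r<n$, let $\sigma(r)$ be the least $j\ge0$ with $T(j)\ge T(n)-T(r)$. The maximum of $r+\sigma(r)$ is the largest $N$ for which $N-1=r+j$ has a solution in nonnegative integers with $T(r)+T(j)<T(n)$. For fixed $N$, the minimum of $T(r)+T(j)$ is $\lfloor N^2/4\rfloor$. The condition on $N$ is thus $N^2<2n(n+1)$, and

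$$\max_{0\le r<n}\bigl(r+\sigma(r)\bigr)=\varphi(n).\tag{3.11}$$

(i) Use the form (2.5). If $r=n$, then Slater's condition holds, so $F$ is regular, and $n\le\varphi(n)$.

Let $r<n$. The affine map $W=(F_{12},F_{22})$ takes values in a space $\mathcal W$ of dimension $T(n)-T(r)$. The convex set $F(C)$ contains no positive definite matrix. Separation therefore gives a nonzero $Z_0\succeq0$ with $\operatorname{Tr}[Z_0F(x)]\le0$ on $C$. Evaluating at $x_0$ shows that $Z_0$ is supported on the lower right block. Thus there is a nonzero linear functional $\lambda$ on $\mathcal W$ with $\lambda(W(x))\le0$ on $C$.

Choose an injective linear map $\Phi:\mathcal W\to S_{\sigma(r)}$ with $\operatorname{Tr}\circ\,\Phi=\lambda$. This is possible because $\ker\lambda$ has dimension at most $T(\sigma(r))-1$, so it embeds in the traceless matrices. Put

$$G(x)=F_{11}(x)\oplus\Phi(W(x)).\tag{3.12}$$

On $C$ the second block has nonpositive trace, so it is positive semidefinite exactly when $W(x)=0$. Hence $G$ describes $A$.

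Let $g$ be affine and nonnegative on $A$. Apply Lemma 2.3 with $C'=\mathbb R^m$ and $\Pi=C\cap\{W=0\}$, and discard the terms coming from the inequalities of $C$. Since $\Phi^*$ is surjective, we obtain $Z\succeq0$ and a symmetric $Y$ with

$$g(x)\ge\operatorname{Tr}[ZF_{11}(x)]+\operatorname{Tr}[Y\Phi(W(x))]\qquad(x\in C).\tag{3.13}$$

This remains true when $Y$ is replaced by $Y+\tau I$ with $\tau\ge0$, and that matrix is positive semidefinite for large $\tau$. So $g$ has a multiplier, and $G$ is regular.

(ii) Let $r$ attain the maximum in (3.11). Identify $\mathbb R^m$ with the space of $X\in S_n$ whose lower right block of order $n-r$ has trace zero, and let $F(X)=X$. Then

$$A=S_r^+\times\{0\},\qquad A^+=S_r^+\times\mathbb R^k,\qquad k=T(n)-T(r)-1\ge1.\tag{3.14}$$

Let $G$ be weakly regular of order $N$. By Lemma 2.4, the map $\hat G^*=(\Lambda_1,\Lambda_2)$ sends $\mathcal Z_G$ onto $S_r^+\times\mathbb R^k$.

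For $0\le j\le r$, let $\mathcal Z_j$ be the cone of those $Z\in\mathcal Z_G$ for which $\Lambda_1Z$ is supported on the leading block of order $j$. Let $U_j$ be the sum of the ranges of its elements, and choose $Z_j\in\mathcal Z_j$ with range $U_j$.

Suppose that $U_{j+1}=U_j$. Take $Z\in\mathcal Z_{j+1}$ with $(\Lambda_1Z)_{j+1,j+1}>0$. For large $\tau$ we have $\tau Z_j-Z\in\mathcal Z_G$, but its image under $\Lambda_1$ has a negative diagonal entry. This is impossible, so $N\ge r+\dim U_0$.

The map $\Lambda_2$ sends $\mathcal Z_0$ onto $\mathbb R^k$. Two elements of $\mathcal Z_0$ with opposite nonzero images have a nonzero sum, which lies in the kernel of $\Lambda_2$. Consequently

$$T(\dim U_0)\ge\dim\operatorname{span}\mathcal Z_0\ge k+1.$$

Thus $\dim U_0\ge\sigma(r)$, and $N\ge\varphi(n)$. □

The order seven in Theorem 3.2 can be lowered by at most one, as the next proposition shows. Its proof uses the triangulation idea of Anstreicher and Burer [18]. We do not settle the order six.

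**Proposition 3.4.** *If $C=\mathrm{CP}_d$ and $d\le5$, then every nonempty feasible set $A$ has a regular description, possibly with auxiliary variables.*

*Proof.* If $x_0\in\operatorname{int}C$, apply Lemma 2.3 with $C'=C$ and $\Pi=\operatorname{aff}A$.

Otherwise $A$ lies in $E=\{X\in C:\operatorname{Tr}[QX]=0\}$ for some nonzero copositive $Q$. By (2.7), the zero set of $Q$ is the union, over $I\subseteq\{1,\dots,d\}$, of the polyhedral cones

$$\{z\ge0: z_i=0\text{ for }i\notin I,\ (Qz)_i=0\text{ for }i\in I\}.$$

Each has dimension at most four. By Carathéodory's theorem, the zero set is a finite union of cones $U\mathbb R^4_+$, with $U$ a $d\times4$ matrix. Hence $E$ is the sum of the corresponding cones $U\,\mathrm{CP}_4\,U^T$. The cone $\mathrm{CP}_4$ consists of the entrywise nonnegative positive semidefinite matrices [19]. So $E$ and $A$ are spectrahedral shadows.

Write $A$ as the projection of the solution set of an LMI in $(X,w)$. Apply Theorem 3.3(i) to that LMI, with the whole space as the cone. Its solution set already lies in $C\times\mathbb R^p$, and multipliers on the whole space remain multipliers on $C\times\mathbb R^p$. The resulting description is regular. □

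We now turn to the copositive cone. The next lemma recovers a prescribed polyhedral cone from any weakly regular description. For $X\in S_d$, let $X'$ denote its leading block of order $d-1$.

**Lemma 3.5.** *Let $B\in\mathrm{COP}_{d-1}$, and let $V$ be a finite nonempty set of nonzero zeros of $B$ such that every zero of $B$ lies in $\operatorname{cone}V$. Let $C=\mathrm{COP}_d$, and let $G$ be a weakly regular description, of order $N$, of*

$$A=\Bigl\{X\in\mathrm{COP}_d:\sum_{v\in V}v^TX'v\le0\Bigr\}.\tag{3.15}$$

*Then $\operatorname{cone}V$ is a linear image of a linear section of $S_N^+$. If $G$ has no auxiliary variables, then $N$ is at least the number of extreme rays of $\operatorname{cone}V$.*

*Proof.* Let $\psi(Y)\in\mathbb R^{d-1}$ be the last column of $Y\in S_d$ without its last entry. Put

$$X_*=B\oplus(1)\in A,\qquad J(\rho)=\begin{pmatrix}0&\rho\\\rho^T&0\end{pmatrix},\qquad K_0=\{Y\in K_G:\operatorname{Tr}[YX_*]=0\}.$$

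The first assertion follows once we show that

$$\psi(K_0)=\operatorname{cone}V.\tag{3.16}$$

For $v\in V$, the vector $(v,0)$ is a zero of every $X\in A$, so $J(v)\in A^+$ by (2.7). Lemma 2.4 gives $J(v)=Y_1+Y_2$ with $Y_1\in\mathrm{CP}_d$ and $Y_2\in K_G$. The numbers $\operatorname{Tr}[Y_iX_*]$ are nonnegative and have sum zero, so both vanish. This forces $(Y_1)_{dd}=0$, and hence $\psi(Y_1)=0$. Thus $Y_2\in K_0$ and $\psi(Y_2)=v$.

Conversely, let $\rho^Tv>0$ for all $v\in V$. On the compact part of the unit simplex where $\rho^Tz\le0$, the form $z^TBz$ is positive. For large $\kappa$ it follows that

$$\kappa\,z^TBz+2\theta\,\rho^Tz+\kappa\theta^2\ge0\qquad(z\ge0,\ \theta\ge0).$$

Thus $\kappa X_*+J(\rho)\in A$, which gives $\rho^T\psi(Y)\ge0$ for $Y\in K_0$. Such vectors $\rho$ are dense in $(\operatorname{cone}V)^+$. This proves (3.16).

Suppose that there are no auxiliary variables. Since $G(\tau X_*)\succeq0$ for all $\tau>0$, we have $\hat G(X_*)\succeq0$. The matrices $Z\succeq0$ orthogonal to it form a copy of $S_{N'}^+$ with $N'\le N$. By (3.16), $\operatorname{cone}V$ is a linear image of $S_{N'}^+$. Hence the full-dimensional polyhedral cone $(\operatorname{cone}V)^+$ is the solution set of an LMI of order $N'$.

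We finish with the usual degree argument (see [20]). After the common kernel is removed, the determinant of this LMI is a nonzero polynomial of degree at most $N'$ which vanishes on every facet. So there are at most $N'$ facets, and these correspond to the extreme rays of $\operatorname{cone}V$. □

Part (i) of the next theorem is essentially the regularization of Kostyukova and Tchemisova [8, 9]. We include it with a short proof for comparison with the lower bounds.

**Theorem 3.6** (copositive constraint). *Let $C=\mathrm{COP}_d$.*

(i) *If $F$ has order $n$, then $A$ has a regular description of order at most $n+d2^d+d^2$ without auxiliary variables.*

(ii) *For $d\ge4$ there is an LMI of order one for which every weakly regular description without auxiliary variables has order at least $3^{\lfloor(d-1)/3\rfloor}$.*

(iii) *There is $c>0$ such that, for all large $d$, there is an LMI of order one for which every weakly regular description has order at least $2^{cd^{1/13}}$, even with auxiliary variables.*

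*Proof.* (i) Take $X_0$ in the relative interior of $A$. Form a set $V$ by choosing one nonzero zero of $X_0$ for each support that occurs, so that $|V|\le2^d-1$. Each $v\in V$ is a zero of every $X\in A$. By (2.7), $A$ lies in

$$\Pi=\{X\in\operatorname{aff}A:Xv\ge0\text{ for all }v\in V\}.$$

This polyhedron is defined by at most $d(2^d-1)+d(d+1)$ inequalities.

Let $\Omega$ be the set of points of the unit simplex whose support contains the support of no $v\in V$. It is a union of closed faces, and $z^TX_0z>0$ on it. Hence $X_0$ is interior to

$$C'=\{X:z^TXz\ge0\text{ for all }z\in\Omega\}\supseteq C.$$

Given $z\ge0$, repeatedly subtract multiples of elements of $V$ so as to shrink the support while keeping the vector nonnegative. This gives $z=z'+y$, where $y\in\operatorname{cone}V$ and $z'$ is zero or a positive multiple of a point of $\Omega$. For $X\in C'\cap\Pi$ we then have

$$z^TXz=z'^TXz'+(2z'+y)^TXy\ge0.$$

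So $C'\cap\Pi\subseteq C$, and Lemma 2.3 applies.

In (ii) and (iii) we use Lemma 3.5. The squares of any unused coordinates of $\mathbb R^{d-1}$ are added to the form of $B$.

(ii) Take $k=\lfloor(d-1)/3\rfloor$ disjoint triples of coordinates, with sums $s_1,\dots,s_k$, and let $B$ be the matrix of $\sum_i(s_i-s_1)^2$. Its zeros form the cone over a product of $k$ triangles. Take for $V$ the $3^k$ vertices of this product.

(iii) Let $k$ be the largest integer with $4\binom k2\le d-1$. Use coordinates $z_{I,\omega}$, where $I$ is a two-element subset of $\{1,\dots,k\}$ and $\omega\in\{0,1\}^I$. Put $s_I=\sum_\omega z_{I,\omega}$, fix one subset $I_0$, and let $B$ be the matrix of

$$\sum_I(s_I-s_{I_0})^2+\sum z_{I,\omega}\,z_{I',\omega'}.\tag{3.17}$$

The second sum runs over the pairs for which $\omega$ and $\omega'$ disagree at some point of $I\cap I'$.

At a nonzero zero of $B$, all $s_I$ are equal and positive. Each $I$ has exactly one positive coordinate, and the corresponding assignments are consistent. The zeros are therefore the nonnegative multiples of the vectors $v(\xi)$, $\xi\in\{0,1\}^k$, where $v(\xi)_{I,\omega}$ is $1$ if $\xi|_I=\omega$ and $0$ otherwise.

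Take these vectors as $V$. The section $s_{I_0}=1$ of $\operatorname{cone}V$ is $\operatorname{conv}V$, and $\xi\xi^T$ is a linear function of $v(\xi)$. Lemma 3.5 and Proposition 2.8 give $N\ge2^{c_0k^{2/13}}$, with $k=\Theta(\sqrt d)$. □

The construction in (iii) also works with three-element subsets. It then turns a weakly regular description into an exact semidefinite formulation of Max 3-XOR on $k=\Theta(d^{1/3})$ variables. A recent preprint of Kothari and Lin [21, Theorem 2.1] bounds the size of such a formulation below by $\exp(\Omega(k/\log^2k))$. With that result, the bound in (iii) becomes $\exp(\Omega(d^{1/3}/\log^2d))$.

We close with an example illustrating Theorem 3.2.

**Example 3.7.** Let $d=7$, and let $A$ be given by (3.1). For $D=I$ one may take $\kappa=3$ in (3.3), so that $Q_I$ is the matrix of

$$q(s,t,z)=z^THz-t\,(z_4-3z_3-3z_5).\tag{3.18}$$

The minimum of $\operatorname{Tr}[Q_IX]$ on $A$ is zero. The natural rewriting of (3.1) uses the equations $Xa=0$. For this description $K_G=\{ay^T+ya^T:y\in\mathbb R^7\}$, on which $\pi$ vanishes. If (SDD) were feasible, Lemmas 2.4 and 3.1 would show that $H$ has zero diagonal. So (SDD) is infeasible for every ε.

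Now add a normalization. With $b=(1,1,0,0,0,0,0)^T$, let

$$A_1=\{X\in\mathrm{CP}_7:a^TXa\le0,\ b^TXb=1\}.\tag{3.19}$$

This is the convex hull of the matrices $\zeta\zeta^T$ with $\zeta\ge0$ and $s+t=e^Tz=1$. It is the feasible set of the completely positive reformulation [12] of quadratic programming over the product of a segment and a four-dimensional simplex. It is compact and generates the cone $A$.

Suppose that $A_1$ has a regular description $G$, and put

$$K=\{\hat G^*(Z):Z\in\mathcal Z_G,\ \operatorname{Tr}[ZG_0]\le0\}.\tag{3.20}$$

This is a spectrahedral shadow. Its elements are nonnegative on $A_1$, so $K\subseteq A^+$. By Proposition 2.1(i), every $Q\in A^+$ has a multiplier $Z$, that is,

$$\operatorname{Tr}[QX]\ge\operatorname{Tr}[ZG(X,w)]\qquad(X\in\mathrm{CP}_7,\ w\in\mathbb R^p).$$

This inequality gives $Z\in\mathcal Z_G$, $\operatorname{Tr}[ZG_0]\le0$ and $Q-\hat G^*(Z)\in\mathrm{COP}_7$. Hence $A^+\subseteq\mathrm{COP}_7+K$, contrary to Theorem 3.2(i). Thus the closedness assumption of [1] fails for every description of the compact set $A_1$.
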